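# Speculation, awareness, and succinctness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Van Ditmarsch, French, Velázquez-Quesada and Wáng showed that the logics of speculative knowledge and of explicit knowledge have the same expressive power. We determine how long the explicit version of a speculative formula must be. Fix $h\ge1$, write $\exp_h$ for the $h$-fold exponential, and consider all epistemic awareness models. For formulas of length $n$ and modal depth at most $2h$, the worst case is $\exp_h(\Theta(n))$. For formulas of any depth with at most $h$ propositional variables, it is $\exp_h(n^{\Theta(1)})$. Speculative knowledge is therefore non-elementarily more succinct than explicit knowledge, and the same holds in comparison with implicit knowledge. We also classify satisfiability for speculative knowledge: it is complete for $h$-NEXPTIME at depth $2h$, for $h$-NEXPTIME$^{\rm NP}$ at depth $2h+1$, and for TOWER at unbounded depth. Model checking is TOWER-complete too. One agent suffices for the lower bounds. With two agents, those that do not limit the number of variables also hold on $KD45$ and $S5$ models.

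## 1. INTRODUCTION

*Motivating example.* Suppose that agent $i$ considers all states of a model possible, and that she is everywhere aware of exactly the variables $x_0,\dots,x_{n-1}$. We want to say that she considers every combination of their values possible. The obvious formula of explicit knowledge has $2^n$ conjuncts.

Speculative knowledge $K^S_i$ offers a shortcut, because it ranges over all ways of filling in what the agent is unaware of. Take further variables $c_0,\dots,c_{n-1}$, write $L^S_i$ for the dual of $K^S_i$, and consider

$$K_i^S\Big(\bigwedge_{m<n}\big(A_ic_m\wedge(K^S_ic_m\vee K^S_i\neg c_m)\big)\to L_i^S\bigwedge_{m<n}(x_m\leftrightarrow c_m)\Big).$$

The agent imagines being aware of the $c_m$ and knowing their values. Whatever these values are, she considers it possible that the $x_m$ match them. This formula has linear length.

Within one speculation the agent can speculate again, so we may hope to save a further exponential each time. There are two obstacles. Each speculation takes a step along the accessibility relation, and so uses up modal depth. Also, a variable that is speculated about anew loses its old interpretation, so variables cannot be freely reused. We show that one exponential costs exactly two units of depth and one variable.

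*Our results.* The expressivity theorem of [6, Props. 22 and 23] is $\mathsf L^\Box>\mathsf L^E=\mathsf L^S$: implicit knowledge is more expressive than explicit knowledge, which is as expressive as speculative knowledge. We strengthen the equality to a translation with matching upper and lower bounds (Theorem 24), and we derive the complexity of the logic (Theorem 28). On the class of all models, for each fixed $h\ge1$, the results are as follows.

| Speculative formulas of length $n$ | Shortest explicit equivalent, worst case | Satisfiability |
|---|---|---|
| depth $\le 2h$ | $\exp_h(\Theta(n))$ | $h$-NEXPTIME-complete |
| depth $\le 2h+1$ | between $\exp_h(\Omega(n))$ and $\exp_{h+1}(O(n))$ | $h$-NEXPTIME$^{\rm NP}$-complete |
| at most $h$ variables | $\exp_h(n^{\Theta(1)})$ | $h$-NEXPTIME-hard, in $h$-EXPSPACE |
| all | non-elementary | TOWER-complete |

The gap in the second row remains open. Raising its lower bound would prove that NP does not have Boolean formulas of polynomial size (Proposition 29). With two agents, the lower bounds in the first, second and fourth rows also hold on $KD45$ and $S5$ models.

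*Overview of the literature.* The models and the notions of implicit and explicit knowledge are due to Fagin and Halpern [8]; see also [12]. Speculative knowledge and awareness bisimulation are due to van Ditmarsch and French [5]. The three logics were compared in [6] and in its journal version [7]. The translation in [6] rests on uniform interpolation [20]. For the modal logic $K$, a single uniform interpolant has exponential size in the worst case [2, 3]. Our question is how far these exponentials accumulate. Section 7 gives the sources of the techniques we use.

## 2. LOGICS FOR AWARENESS

We recall the setting of [6]. Fix a countably infinite set $P$ of variables and a finite non-empty set $N$ of agents.

**Definition 1 (Epistemic awareness model)** A *model* $M=(S,R,\mathcal A,V)$ consists of a non-empty set $S$, a valuation $V:P\to\mathcal P(S)$, and, for each $i\in N$, a relation $R_i\subseteq S\times S$ and a function $\mathcal A_i:S\to\mathcal P(P)$. We call both $s\in S$ and the pair $(M,s)$ a *state*.

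**Definition 2 (Awareness bisimulation)** An *awareness bisimulation* between $M$ and $M'$ is a family of relations $\mathfrak R[Q]\subseteq S\times S'$, for $Q\subseteq P$, such that for all $(s,s')\in\mathfrak R[Q]$ and $i\in N$:

- **atoms:** $s$ and $s'$ agree on the variables in $Q$;
- **aware:** $Q\cap\mathcal A_i(s)=Q\cap\mathcal A'_i(s')$;
- **forth:** each $t\in R_i(s)$ is related by $\mathfrak R[Q\cap\mathcal A_i(s)]$ to some $t'\in R'_i(s')$;
- **back:** each $t'\in R'_i(s')$ is so related to some $t\in R_i(s)$.

We write $(M,s)\,\underline{\leftrightarrow}_Q\,(M',s')$ if $(s,s')\in\mathfrak R[Q]$ for some such family. Keeping $\mathfrak R[Q]$ in **forth** and **back** gives *$Q$ standard bisimilarity*.

The relation $\underline{\leftrightarrow}_Q$ is reflexive and symmetric. It holds exactly when the four clauses hold with $\underline{\leftrightarrow}$ in place of $\mathfrak R$.

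**Definition 3 (Language)** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid A_i\varphi\mid\Box_i\varphi\mid K^E_i\varphi\mid K^S_i\varphi .$$
The languages $\mathcal L^\Box$, $\mathcal L^E$ and $\mathcal L^S$ keep, of the last three operators, only $\Box$, $K^E$ and $K^S$, respectively. The duals of $\Box_i$ and $K_i^S$ are $\Diamond_i$ and $L^S_i$. We write $\mathrm{var}(\varphi)$ for the set of variables in $\varphi$, and $\mathcal L|Q$ for the formulas of $\mathcal L$ with variables in $Q$.

The *length* $|\varphi|$ counts symbols, a variable being one symbol. The *depth* $\mathrm{md}(\varphi)$ is the nesting depth of $\Box$, $K^E$ and $K^S$, with $\mathrm{md}(A_i\varphi)=0$.

**Definition 4 (Semantics)**

- $(M,s)\models A_i\varphi$ iff $\mathrm{var}(\varphi)\subseteq\mathcal A_i(s)$.
- $(M,s)\models\Box_i\varphi$ iff $(M,t)\models\varphi$ for all $t\in R_i(s)$.
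- $(M,s)\models K^E_i\varphi$ iff $(M,s)\models A_i\varphi\wedge\Box_i\varphi$.
- $(M,s)\models K^S_i\varphi$ iff $(M',t')\models\varphi$ for all $t\in R_i(s)$ and all $(M',t')\,\underline{\leftrightarrow}_{\mathcal A_i(s)}\,(M,t)$.

**Proposition 5** ([6, Props. 4 and 12]) *States that are $Q$ standard bisimilar are related by $\underline{\leftrightarrow}_Q$. States related by $\underline{\leftrightarrow}_Q$ satisfy the same formulas of $\mathcal L^E|Q$.*

We work on the class of all models unless we say otherwise. An *epistemic class* is the class of $KD45$ models (serial, transitive and Euclidean relations) or of $S5$ models (equivalence relations), with or without the requirement that $t\in R_i(s)$ implies $\mathcal A_i(t)=\mathcal A_i(s)$. On an epistemic class, the model $M'$ in the clause for $K^S$ ranges over that class.

Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. When $h$ is fixed, asymptotic constants may depend on $h$ and $|N|$.

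## 3. FROM SPECULATIVE TO EXPLICIT KNOWLEDGE

### 3.1 The translation

For finite $Q\subseteq P$, a *$Q$-description* $\alpha$ is a conjunction that contains one of $p,\neg p$ and one of $A_ip,\neg A_ip$, for each $p\in Q$ and $i\in N$. Let $Q_i^\alpha$ be the set of $p$ for which $A_ip$ is a conjunct. For a set $B$ of variables, $\alpha|B$ keeps only the conjuncts about $B$.

**Definition 6 (Form)** A *$Q$-form* is a formula $\bigvee_\alpha(\alpha\wedge F_\alpha)$, where $\alpha$ ranges over all $Q$-descriptions and $F_\alpha$ is a Boolean combination of zero or more formulas $K^E_i\chi$, each $\chi$ being a $Q_i^\alpha$-form. The occurrences of these formulas are the *entries* of $F_\alpha$, and $Q$ is the *vocabulary* of the form. The form itself is at *level* 0, the arguments of its entries are at level 1, and so on.

Where $\alpha$ holds, an entry $K_i^E\chi$ of $F_\alpha$ means $\Box_i\chi$. Boolean operations on $Q$-forms are always carried out on each $F_\alpha$ separately, so they yield $Q$-forms. We remove double negations and redundant constants, so the number of connectives of $F_\alpha$ is linear in its number of entries.

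**Definition 7 (Forgetting)** Let $\psi$ be a $Q$-form and $B\subseteq Q$. We define a $B$-form $\psi^B$ by recursion on depth. If $B=Q$, then $\psi^B=\psi$.

Otherwise, consider each $\alpha$ and each assignment $\sigma$ of truth values to the entries of $F_\alpha$ that makes $F_\alpha$ true. For every agent $i$ with an entry in $F_\alpha$, let

- $B_i=B\cap Q_i^\alpha$;
- $\beta_i$ be the conjunction of the arguments of the true $i$-entries;
- $\Gamma_i$ consist of the forms $\beta_i\wedge\neg\chi$, for the false entries $K_i^E\chi$.

With $i$ ranging over these agents, put
$$H_{\alpha,\sigma}=\bigwedge_i\Big(K_i^E\beta_i^{B_i}\wedge\bigwedge_{\gamma\in\Gamma_i}\neg K_i^E\neg(\gamma^{B_i})\Big).$$
In $\psi^B$, a $B$-description $\alpha'$ is accompanied by the disjunction of all $H_{\alpha,\sigma}$ with $\alpha|B=\alpha'$.

**Lemma 8** *We have $\mathrm{md}(\psi^B)\le\mathrm{md}(\psi)$. For every $C\subseteq P$ with $C\cap Q=B$: $(M,s)\models\psi^B$ iff some $(M',s')\,\underline{\leftrightarrow}_C\,(M,s)$ satisfies $\psi$.*

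PROOF. The bound on depth is clear from the construction. We prove the equivalence by induction on depth. For $B=Q$ it follows from reflexivity and Proposition 5.

Let $B\ne Q$, let $\alpha'$ be the $B$-description true at $s$, and put $C_i=C\cap\mathcal A_i(s)$. Whenever $\alpha|B=\alpha'$ we have $C_i\cap Q_i^\alpha=B_i$, so the induction hypothesis applies with $C_i$.

Suppose $(M',s')\,\underline{\leftrightarrow}_C\,(M,s)$ satisfies $\psi$. Let $\alpha$ and $\sigma$ be the description and assignment realized at $s'$. Then $\alpha|B=\alpha'$. Each $i$-successor of $s$ is $\underline{\leftrightarrow}_{C_i}$-related to an $i$-successor of $s'$, and so satisfies $\beta_i^{B_i}$. Each $\gamma\in\Gamma_i$ holds at an $i$-successor of $s'$, so $\gamma^{B_i}$ holds at an $i$-successor of $s$. Thus $H_{\alpha,\sigma}$ holds at $s$.

Conversely, suppose that $H_{\alpha,\sigma}$ holds at $s$, with $\alpha|B=\alpha'$. For each $t\in R_i(s)$, choose a state that satisfies $\beta_i$ and is $\underline{\leftrightarrow}_{C_i}$-related to $(M,t)$. If $i$ has no entry, choose $(M,t)$ itself. For each $\gamma\in\Gamma_i$, also choose a state that satisfies $\gamma$ and is so related to some $i$-successor of $s$.

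Take the disjoint union of the chosen models, and add a state $s'$ whose $i$-successors are the states chosen for $i$. Valuation and awareness at $s'$ follow $\alpha$ on $Q$ and follow $s$ outside $Q$. The four clauses for $\underline{\leftrightarrow}_C$ hold between $s$ and $s'$. Moreover $s'$ realizes $\alpha$ and $\sigma$, so it satisfies $\psi$. ∎

**Definition 9 (Translation)** Let $\varphi\in\mathcal L^S$ and $W=\mathrm{var}(\varphi)$. We assign a $W$-form $\psi^\circ$ to each subformula $\psi$ of $\varphi$ outside the scope of $A$. For $\top$, $p$ and $A_i\chi$, each $F_\alpha$ is the constant determined by $\alpha$. The translation commutes with Boolean operations. For $K_i^S\chi$ we put
$$F_\alpha=K_i^E\neg\big((\neg\chi^\circ)^{W_i^\alpha}\big).$$

By induction, using Lemma 8 with $C=\mathcal A_i(s)$, the form $\psi^\circ$ is equivalent to $\psi$ and has no greater depth. This recovers the translatability result of [6]. We now measure the translation.

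### 3.2 Counting along paths

A separate bound for each $K^S$ would add an exponential at every step. We do better by counting the entries that are relevant along one sequence of descriptions.

**Definition 10 (Weight)** A *$Q$-path* of length $\ell$ is a sequence $\pi=\alpha_0i_0\alpha_1\cdots i_{\ell-1}\alpha_\ell$ in which $\alpha_0$ is a $Q$-description and each $\alpha_{j+1}$ is a description over the variables of which $i_j$ is aware according to $\alpha_j$. Let $\mathrm{voc}(\pi)=\mathrm{var}(\alpha_\ell)$. Restricting every description to $B\subseteq Q$ gives the $B$-path $\pi|B$.

For a $Q$-form $\psi$, the *weight* $\mathrm{wt}(\psi,\alpha)$ is the number of entries of $F_\alpha$, and $\mathrm{wt}(\psi,\alpha i\rho)$ is the sum of $\mathrm{wt}(\chi,\rho)$ over the entries $K_i^E\chi$ of $F_\alpha$.

Weights are unchanged by negation and subadditive under conjunction. They vanish on paths of length at least $\mathrm{md}(\psi)$.

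**Lemma 11** *Let $\mu_B(\psi,\pi)$ be the sum of $\mathrm{wt}(\psi,\rho)$ over the initial subpaths $\rho$ of $\pi$, including $\pi$, with $\mathrm{voc}(\rho)\not\subseteq B$. For every $B$-path $\pi'$,*
$$\mathrm{wt}(\psi^B,\pi')\le\sum_{\pi:\ \pi|B=\pi'}4^{\mu_B(\psi,\pi)}\,\mathrm{wt}(\psi,\pi).$$

PROOF. We use induction on the length of $\pi'$. If $B=Q$, the two sides are equal. Let $B\neq Q$ and $m_\alpha=\mathrm{wt}(\psi,\alpha)$. For a given $\alpha$, the formulas $H_{\alpha,\sigma}$ together have at most $2m_\alpha2^{m_\alpha}\le4^{m_\alpha}$ entries, and none if $m_\alpha=0$. This settles length 0.

Let $\pi'=\alpha'i\rho'$ and $\alpha|B=\alpha'$. Up to negation, an $i$-entry of $H_{\alpha,\sigma}$ has an argument $\chi^{B_i}$, where $\chi$ is a conjunction of possibly negated arguments of distinct $i$-entries of $F_\alpha$. For every $Q_i^\alpha$-path $\rho$ we therefore have
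$$\mathrm{wt}(\chi,\rho)\le\mathrm{wt}(\psi,\alpha i\rho),\qquad \mu_{B_i}(\chi,\rho)\le\mu_B(\psi,\alpha i\rho)-m_\alpha .$$
Apply the induction hypothesis to $\chi^{B_i}$ and $\rho'$, multiply by $4^{m_\alpha}$, and sum over $\alpha$. ∎

Let $|\varphi|=n$ and $\mathrm{md}(\varphi)\le d$, with $d\ge1$. Each subset of $W$ has at most $D=2^{n(|N|+1)}$ descriptions. Define
$$E_0=1,\qquad g_k=nE_k^{\,d},\qquad E_{k+1}=(D\cdot4^{g_k})^d .$$
For fixed $k$, this gives $g_k\le\exp_k(O(d^2n))$. The *index* of a $W$-path $\pi$ is the minimum of its length and $|W\setminus\mathrm{voc}(\pi)|$.

**Lemma 12** *If $\psi$ is a translated subformula of $\varphi$ and $\pi$ has index at most $k$, then $\mathrm{wt}(\psi^\circ,\pi)\le|\psi|\,E_k^{\,\mathrm{md}(\psi)}\le g_k$.*

PROOF. We use induction on $\psi$, for all $k$ at once. Only $\psi=K_i^S\chi$ needs an argument. Paths of length 0 have weight 1. Any other path of non-zero weight has the shape $\pi=\alpha i\pi'$ and contains at most $d$ descriptions. Its weight is $\mathrm{wt}((\neg\chi^\circ)^B,\pi')$, where $B=W_i^\alpha$.

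If $B=W$, this is $\mathrm{wt}(\chi^\circ,\pi')$, and $\pi'$ has index at most $k$.

If $B\ne W$, then $k\ge1$. There are at most $D^d$ many $W$-paths $\rho$ with $\rho|B=\pi'$. Each is shorter than $\pi$ and has $\mathrm{voc}(\rho)\supseteq\mathrm{voc}(\pi)$, so its index is at most $k$. Now take an initial subpath $\rho_0$ of $\rho$ with $\mathrm{voc}(\rho_0)\not\subseteq B$. It is shorter than $\pi$, and $\mathrm{voc}(\rho_0)$ *properly* contains $\mathrm{voc}(\pi)$. So its index is at most $k-1$. Hence $\mu_B(\neg\chi^\circ,\rho)\le d\,g_{k-1}$, and Lemma 11 bounds the weight by
$$D^d\,4^{d\,g_{k-1}}\,|\chi|\,E_k^{\,\mathrm{md}(\chi)}=|\chi|\,E_k^{\,\mathrm{md}(\chi)+1}.\qquad∎$$

The number of occurrences of forms at level $\ell+1$ of $\varphi^\circ$ is the total weight of the paths of length $\ell$. It is therefore at most
$$(D|N|)^{\ell+1}\,g_{\min(\ell,|W|)}.\tag{1}$$
Apart from the forms below it, an occurrence contributes $O(Dn)$ symbols, plus a constant number per entry.

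### 3.3 Upper bounds

**Proposition 13 (Few variables)** *Fix $h\ge1$. For $\varphi\in\mathcal L^S$ of length $n$ with at most $h$ variables, an equivalent in $\mathcal L^E$ can be computed in time $\exp_h(O(n^3))$.*

PROOF. Take $d=n$. By (1), the length of $\varphi^\circ$ is at most $\exp_h(O(n^3))$, and the same holds for the translated subformulas.

A call of Definition 7 with $B\ne Q$ concerns a non-empty vocabulary, and hence paths of index at most $h-1$. As in the proof of Lemma 11, its input has at most $g_{h-1}$ entries per description. So it inspects at most $D\cdot2^{g_{h-1}}$ assignments and makes at most $D\cdot4^{g_{h-1}}$ further calls. The recursion has depth at most $n$, which gives the time bound. ∎

For bounded depth we use (1) only in the upper half of the formula. In the lower half there are few formulas up to equivalence.

A *$Q$-type of depth 0* is a $Q$-description. A *$Q$-type of depth $e+1$* is a conjunction of a $Q$-description $\alpha$ with one of $K_i^E\neg\tau$ and $\neg K_i^E\neg\tau$, for each agent $i$ and each $Q_i^\alpha$-type $\tau$ of depth $e$.

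**Lemma 14** *Fix $e$ and let $|Q|\le n$. Every state satisfies exactly one $Q$-type of depth $e$, and this type decides all formulas of $\mathcal L^E|Q$ of depth at most $e$. There are at most $\exp_{e+1}(O(n))$ such types. Each has length at most $\exp_e(O(n))$ and holds at the root of a tree of at most that size.*

PROOF. We use induction on $e$. Given $\alpha$, a formula $K_i^E\chi$ is false unless $\mathrm{var}(\chi)\subseteq Q_i^\alpha$. In that case $\chi$ is equivalent to a disjunction of $Q_i^\alpha$-types of depth $e-1$, so $K_i^E\chi$ is decided. The tree of a type has a root described by $\alpha$, with the tree of $\tau$ attached as an $i$-successor for each conjunct $\neg K_i^E\neg\tau$. If $T_e$ bounds the number of types of depth $e$, we can take $T_0=D$ and $T_{e+1}=D\cdot2^{|N|T_e}$. The size bounds follow. ∎

**Proposition 15 (Bounded depth)** *Fix $h\ge1$. For $\varphi\in\mathcal L^S$ of length $n$ and depth at most $2h$, an equivalent in $\mathcal L^E|\mathrm{var}(\varphi)$ of depth at most $2h$ can be computed in time $\exp_h(O(n))$.*

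PROOF. Take $d=2h$. By (1), at most $\exp_h(O(n))$ forms occur at levels up to $h+1$ of $\varphi^\circ$. Those at level $h+1$ have depth at most $h-1$. Replace each of them by a disjunction of types of depth $h-1$ over its vocabulary. By Lemma 14, the result has length at most $\exp_h(O(n))$.

To obtain the time bound, we make the replacement during the translation. Suppose that $\psi$ lies below $\ell$ operators $K^S$ in $\varphi$. We store the forms at level $h+1-\ell$ of $\psi^\circ$, or $\psi^\circ$ itself if $\ell>h$, as sets of types of depth $h-1$. The three operations on such sets each take time $\exp_h(O(n))$:

- Boolean operations are set operations.
- For a set $\chi$ of $Q$-types, $\chi^B$ consists of the $B$-types true in the trees of the members of $\chi$. Indeed, these trees satisfy $\chi^B$ by reflexivity. Conversely, by Lemma 8 and Proposition 5, any $B$-type in $\chi^B$ is consistent with some member of $\chi$, which then implies it.
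- For $K_i^S\chi$ with $\ell>h$, we evaluate the formula of Definition 9 on the tree of each $W$-type.

Above the stored sets, forgetting is applied only along paths of length at most $h-1$. By Lemma 12, each call then inspects at most $D\cdot2^{g_{h-1}}$ assignments and makes at most $D\cdot4^{g_{h-1}}$ further calls, and the recursion has depth at most $h$. The total time is $\exp_h(O(n))$. ∎

## 4. SPECULATING ABOUT LARGE NUMBERS

For the lower bounds we first describe numbers with ordinary propositional quantifiers: $\exists p\,\psi$ holds if $\psi$ holds after some change of $V(p)$. We then replace each block of quantifiers by one speculation.

### 4.1 Numbers in Kripke models

Let $h,n\ge1$ and $n_j=\exp_j(n)$. A number below $n_{j+1}$ has $n_j$ binary digits. Choose agents $a_h,\dots,a_1$ that are either all equal to $a$, or alternate between two agents starting with $a_h=a$. Let $I$ be the set of these agents.

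The *fixed variables* are $r_1,\dots,r_h$, $x_0,\dots,x_{n-1}$ and $b$. Put
$$\lambda_j=r_j\wedge\bigwedge_{l\neq j}\neg r_l,\qquad[j]\psi=\Box_{a_j}(\lambda_j\to\psi),\qquad \mathrm{All}_j\psi=[h]\cdots[j]\psi ,$$
with $\mathrm{All}_{h+1}\psi=\psi$. The duals are $\langle j\rangle$ and $\mathrm{Some}_j$.

In $(M,s)$, the state $s$ is the *node of rank $h+1$*. The *children* of a node of rank $j+1$ are its $a_j$-successors that satisfy $\lambda_j$. They are nodes of rank $j$.

Give every variable other than $b$ and the $r_j$ a *layer* in $\{1,\dots,h\}$, with infinitely many variables in each layer and the $x_m$ in layer 1. A *$j$-formula* is a Boolean combination of variables of layer $j$, of $b$ if $j\le h$, and of formulas $[j-1]\psi$ with $\psi$ a $(j-1)$-formula if $j>1$. A *basic formula* is an $(h+1)$-formula. It has depth at most $h$, and it inspects a variable of layer $j$ only at nodes of rank $j$.

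**Definition 16 (Addresses and terms)** A node of rank $j\le h$ has an *address* below $n_j$. For rank 1, its digits are the values of the $x_m$. For higher rank, digit $v$ is 1 iff the node has a child with address $v$ that satisfies $b$.

The state $(M,s)$ is *1-regular* if it has a node of rank 1. It is *$(j+1)$-regular* if it is $j$-regular and, for each node of rank $j+1$ and each $v<n_j$, that node has children with address $v$ and they all agree on $b$.

A *term of order 1* is a tuple $c=(c_0,\dots,c_{n-1})$ of distinct non-fixed variables of layer 1. It *codes* $u<n_1$ if its values are the digits of $u$ at every node of rank 1. A *term of order $j+1$* is a non-fixed variable $c$ of layer $j$. It *codes* $u<n_{j+1}$ if, at every node of rank $j$, its value is the digit of $u$ indexed by the address of the node. We also allow $\bot$ and $\top$ (as constant tuples for order 1) as terms of each order $j$. They code $0$ and $n_j-1$.

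Having a given address is expressible, at nodes of rank $j$, by a $j$-formula in the fixed variables. So for each $u<n_{j+1}$ there is a $j$-formula $\delta_u$ in the fixed variables such that $c$ codes $u$ iff $c$ agrees with $\delta_u$ on the nodes of rank $j$. For order 1, let $\delta_u$ be the tuple of digits of $u$. In particular, a suitable valuation makes a variable term code any given number.

We define the following formulas, where $v$ is fresh, $\exists^jc\,\psi$ abbreviates $\exists c(\mathrm{Num}_j(c)\wedge\psi)$, and $\forall^j$ is its dual.

$$\mathrm{at}_1(c)=\bigwedge_{m<n}(x_m\leftrightarrow c_m),\qquad \mathrm{at}_{j+1}(c)=[j](b\leftrightarrow c),$$

$$\mathrm{Num}_1(c)=\mathrm{Some}_1\top\wedge\bigwedge_{m<n}(\mathrm{All}_1c_m\vee\mathrm{All}_1\neg c_m),$$

$$\begin{aligned}\mathrm{Num}_{j+1}(c)=\mathrm{Num}_j(\bot)\wedge\forall^jv\Big(&\big(\mathrm{All}_j(\mathrm{at}_j(v)\to c)\vee\mathrm{All}_j(\mathrm{at}_j(v)\to\neg c)\big)\\ &\wedge\mathrm{All}_{j+1}\big(\langle j\rangle(\mathrm{at}_j(v)\wedge b)\leftrightarrow\neg\langle j\rangle(\mathrm{at}_j(v)\wedge\neg b)\big)\Big).\end{aligned}$$

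**Lemma 17** *Let $c$ have order $j\le h+1$. Then $(M,s)\models\mathrm{Num}_j(c)$ iff $(M,s)$ is $j$-regular and $c$ codes a number. In that case the number is unique and, for $j\le h$, a node of rank $j$ satisfies $\mathrm{at}_j(c)$ iff this number is its address.*

PROOF. For $j=1$ this is immediate. In $\mathrm{Num}_{j+1}(c)$, the first conjunct expresses $j$-regularity. Given that, $\forall^jv$ ranges over all addresses below $n_j$. The first line under the quantifier says that the value of $c$ on nodes of rank $j$ depends only on the address. The second is the remaining condition for $(j+1)$-regularity. There is a node of rank $j+1$, and every such node has children with all addresses. This gives uniqueness and the claim about $\mathrm{at}_{j+1}$. ∎

Digits can now be read by basic formulas. For $c$ of order 1, put $c(m)=\mathrm{Some}_1c_m$. For $c$ of order $j+1$ and $v$ of order $j$, put $c(v)=\mathrm{Some}_j(\mathrm{at}_j(v)\wedge c)$.

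Unlike a propositional quantifier, a speculation may duplicate states. The next condition ensures that this makes no difference.

**Definition 18 (Tame formula)** Let $\Phi=\mathsf Q_1X_1\cdots\mathsf Q_kX_k\,\theta$, where $\theta$ is basic, the quantifiers alternate, and the $X_l$ are disjoint, finite, possibly empty sets of non-fixed variables. Let $X_0$ consist of the fixed variables and the free variables of $\Phi$. We call $\Phi$ *tame* if, for each $0\le l\le k$, the suffix $\mathsf Q_{l+1}X_{l+1}\cdots\mathsf Q_kX_k\,\theta$ is equivalent to a basic formula $\theta_l$ over $X_0\cup\dots\cup X_l$. We take $\theta_k=\theta$.

The classes $\Sigma_k$ and $\Pi_k$ consist of the tame formulas with $k$ blocks that start with $\exists$ and $\forall$, respectively. Both $\Sigma_0$ and $\Pi_0$ consist of the basic formulas.

The $\theta_l$ with $l<k$ may be very long. They are used only in proofs.

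**Lemma 19** *Up to renaming bound variables and moving quantifiers to the front:*

1. *Negation exchanges $\Sigma_k$ and $\Pi_k$. Both classes are closed under $\wedge$ and $\vee$, and both are contained in $\Sigma_{k+1}$ and in $\Pi_{k+1}$.*
2. *$\mathrm{Num}_j(c)\in\Pi_{j-1}$. For $k\ge j$, the class $\Sigma_k$ is closed under $\exists^j$, and $\Pi_k$ under $\forall^j$.*

PROOF. (1) For $\wedge$ and $\vee$, rename bound variables apart and merge corresponding blocks. Each suffix of the result is equivalent to the conjunction or disjunction of two suffixes. For the inclusions, add an empty block. The case of negation is clear.

(2) We use induction on $j$. The formula $\mathrm{Num}_1(c)$ is basic. Suppose $\mathrm{Num}_j(c)\in\Pi_{j-1}$ and $\psi\in\Sigma_k$ with $k\ge j$. Then $\mathrm{Num}_j(c)\wedge\psi$ is in $\Sigma_k$, so it is equivalent to a basic formula $\eta$. Add $c$ to its first block. The proper suffixes are unchanged.

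Whenever $\eta$ holds, $c$ codes some $u$, and so agrees with $\delta_u$ wherever $\eta$ inspects it. Hence $\exists c\,\eta$ is equivalent to the basic formula $\bigvee_{u<n_j}\eta[c:=\delta_u]$. This proves closure under $\exists^j$, and dually under $\forall^j$. The definition of $\mathrm{Num}_{j+1}(c)$ now places it in $\Pi_j$. ∎

### 4.2 Quantifiers as speculations

Let $\Phi$ be tame as in Definition 18. Put $Y=X_0\cup\dots\cup X_k$, and assume $Y\ne X_0$. We treat three settings together:

- **(I)** all models, with every $a_j=a$;
- **(II)** the same, but with each block packed into one variable;
- **(III)** an epistemic class, with alternating agents $a_j$.

In each setting we define a substitution $\dagger$, sets $Z_l$ of variables, and a number $d$. In (I) and (III), $\dagger$ is the identity, $Z_l=X_l$ and $d=k+h$.

In (II), let $Z_0=\emptyset$, let $Z_l=\{p_l\}$ for $1\le l\le k$, and let $d=k+h+|Y|+1$. Enumerate $Y$ as $y_0,y_1,\dots$ and put $\kappa_{y_m}=\Diamond_a^m\top\wedge\Box_a^{m+1}\bot$. These formulas are mutually exclusive. Define
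$$y^\dagger=\Diamond_a(\kappa_y\wedge p_l)\quad(y\in X_l,\ l\ge1),\qquad y^\dagger=\Diamond_a\kappa_y\wedge\bigwedge_{z\in Y\setminus X_0}\Diamond_a\kappa_z\quad(y\in X_0).$$

In every setting, $\theta_l^\dagger$ has depth at most $d-k$ and variables in $Z_{\le l}=Z_0\cup\dots\cup Z_l$.

A speculation also chooses awareness, which we have to control. Call $(M,s)$ *$(Z,m)$-aware* if all agents in $I$ are aware of $Z$ at all states reachable from $s$ in fewer than $m$ steps of agents in $I$. Put
$$\mathrm{Aw}_0(Z)=\top,\qquad\mathrm{Aw}_{m+1}(Z)=\bigwedge_{i\in I}\Big(\bigwedge_{p\in Z}A_ip\wedge K_i^S\mathrm{Aw}_m(Z)\Big).$$
Let $\eta^S$ be $\eta$ with every $\Box_i$ replaced by $K_i^S$.

**Lemma 20** *Let $\eta$ have depth at most $m$ and be built from variables in $Z$, Boolean connectives, and $\Box_i$ for $i\in I$. In all three settings:*

1. *If $(M,s)$ is $(Z,m)$-aware, $Z\subseteq C$ and $(M,s)\,\underline{\leftrightarrow}_C\,(M',s')$, then $(M',s')$ is $(Z,m)$-aware and the two states agree on $\eta$.*
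2. *$\mathrm{Aw}_m(Z)$ holds exactly at the $(Z,m)$-aware states. At these states, $\eta$ and $\eta^S$ agree.*

PROOF. Both parts go by induction on $m$. For (1), note that $Z\subseteq C\cap\mathcal A_i(s)$ when $m>0$ and $i\in I$, and use **forth** and **back**. For (2), the states over which $K_i^S$ ranges include the actual successors. At a $(Z,m+1)$-aware state, (1) shows that each of the others is $(Z,m)$-aware and agrees with an actual successor on the relevant formulas of depth at most $m$. ∎

Now define
$$\mathrm{Ready}_l=\mathrm{Aw}_{d-l}(Z_{\le l})\wedge\bigwedge_{p\in Z_{>l}}\neg A_ap,$$
$$\Phi_k=(\theta^\dagger)^S,\qquad\Phi_{l-1}=\begin{cases}L_a^S(\mathrm{Ready}_l\wedge\Phi_l)&\text{if }\mathsf Q_l=\exists,\\K_a^S(\mathrm{Ready}_l\to\Phi_l)&\text{if }\mathsf Q_l=\forall,\end{cases}$$
$$\Phi^*=\mathrm{Ready}_0\wedge\Phi_0\wedge\bigwedge_{m<k}(K_a^S)^mL_a^S\top .$$

The formula $\Phi^*$ is in $\mathcal L^S$ and has depth at most $d$. For fixed $h$ and $k$, its length is linear in $|\theta|+|Y|$ in (I) and (III), and at most cubic in (II). If $h$ and $k$ vary, there is an extra factor $2^{O(h+k)}$.

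**Lemma 21** *Let $O_l$ be $\Diamond_a$ if $\mathsf Q_l=\exists$, and $\Box_a$ otherwise. At every state satisfying $\mathrm{Ready}_l$, the formula $\Phi_l$ agrees with $O_{l+1}\cdots O_k\theta_l^\dagger$.*

PROOF. We use downward induction on $l$. The case $l=k$ is Lemma 20. For the step from $l$ to $l-1$, assume $\mathsf Q_l=\exists$; the other case follows by negating the formulas and dualizing the modalities. Thus $\theta_{l-1}$ is equivalent to $\exists X_l\,\theta_l$. Write $O$ for $O_{l+1}\cdots O_k$, and let $(M,s)\models\mathrm{Ready}_{l-1}$. Then $Z_{<l}\subseteq\mathcal A_a(s)$, and each $t\in R_a(s)$ is $(Z_{<l},d-l)$-aware.

Suppose that $\Phi_{l-1}$ holds at $s$, with witnesses $t\in R_a(s)$ and $(M',t')$. By induction, $t'$ satisfies $O\theta_l^\dagger$. Since $\theta_l\to\theta_{l-1}$ is valid, $t'$ satisfies $O\theta_{l-1}^\dagger$. This formula has variables in $Z_{<l}$ and depth at most $d-l$, so it holds at $t$ by Lemma 20.

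Conversely, let $t\in R_a(s)$ satisfy $O\theta_{l-1}^\dagger$. We first make $O\theta_l^\dagger$ true by changing the valuation of $Z_l$.

- **(I)** Unravel $(M,t)$ into a tree. The states reached by exactly $k-l$ steps of $a$ have disjoint subtrees. For each of these states that satisfies $\theta_{l-1}$, change $X_l$ in its subtree so that it satisfies $\theta_l$. By monotonicity, the root satisfies $O\theta_l$.
- **(II)** Unravel in the same way. In each subtree whose root satisfies $\theta_{l-1}^\dagger$, interpret every $y\in X_0\cup\dots\cup X_{l-1}$ by $y^\dagger$, and choose values of $X_l$ that make $\theta_l$ true. Make $p_l$ true at a state of the subtree iff it satisfies $\kappa_y$ for some $y\in X_l$ that is true at its parent. A state satisfying some $\lambda_j^\dagger$ has a $\kappa_y$-successor for every $y\in X_l$, so $y^\dagger$ has the chosen value there. These are the only states at which $\theta_l$ inspects $X_l$. Hence $\theta_l^\dagger$ becomes true.
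- **(III)** A basic formula is a Boolean combination of formulas starting with $\Box_a$. On $KD45$ models, prefixing it with $\Box_a$ or $\Diamond_a$ does not change its value. So $t$ satisfies $\theta_{l-1}$, and we change $X_l$ in $M$ itself.

Next, add $Z_l$ to every awareness set and remove $Z_{>l}$ from every awareness set. In (III), the model stays in the class. The resulting state satisfies $\mathrm{Ready}_l$, and so satisfies $\Phi_l$ by induction. Only variables in $Z_{\ge l}$ were affected, and none of these is in $\mathcal A_a(s)$. The state is therefore $\mathcal A_a(s)$ standard bisimilar to $(M,t)$. By Proposition 5, it witnesses $\Phi_{l-1}$ at $s$. ∎

A *ranked tree* is a finite tree with a valuation of $X_0$ that meets three conditions. The root satisfies no $r_j$. Each state at distance $h+1-j$ from the root satisfies $\lambda_j$ and is an $a_j$-successor of its parent. Every leaf other than the root is at distance $h$.

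We turn a ranked tree $T$ into a state $T^*$. All awareness sets are $Z_0$, and agents outside $I$ have the identity relation. The rest depends on the setting.

- **(I)** Add an $a$-loop at each node of rank 1, and an $a$-path of $k$ edges leading to the root. The designated state is the start of this path.
- **(II)** Do the same. Then, for each non-root node $t$ of $T$ and each $y_m$ that is outside $X_0$ or true at $t$, give $t$ a new successor that starts a chain of exactly $m$ edges. Make all variables false.
- **(III)** Each node of rank $j+1$ forms one $a_j$-class with its children. All other classes are singletons. Since the agents alternate, this is an $S5$ model, and it belongs to every epistemic class. The designated state is the root.

**Proposition 22** *In each setting, if $\Phi^*$ is satisfiable then $\Phi$ is true in some Kripke model. For every ranked tree $T$, we have $T^*\models\Phi^*$ iff $T\models\Phi$.*

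PROOF. By Lemmas 20 and 21, $\Phi^*$ is equivalent to
$$\mathrm{Ready}_0\wedge O_1\cdots O_k\theta_0^\dagger\wedge\bigwedge_{m<k}\Box_a^m\Diamond_a\top.$$
Any model of this has a state satisfying $\theta_0^\dagger$. Interpreting each $y$ by $y^\dagger$ gives a model of $\theta_0$, and hence of $\Phi$.

In $T^*$, the displayed formula holds iff the root of $T$ satisfies $\theta_0^\dagger$. In (I) and (III), the nodes and their children are those of $T$, so we are done. In (II), a non-root node of $T$ starts an infinite path and so satisfies no $\kappa_y$. Hence, for $y\in X_0$, the formula $y^\dagger$ has at these nodes the value that $y$ has in $T$. A state on an attached chain has at most one successor, so it satisfies no $r_j^\dagger$. Thus the nodes and their children are again those of $T$. ∎

## 5. SUCCINCTNESS

**Proposition 23 (Lower bound)** *Fix $h\ge1$. For each $n\geq 1$ there are formulas of $\mathcal L^S$ of the following three kinds, such that every equivalent formula without $K^S$ has at least $\exp_h(n)/2$ distinct subformulas:*

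1. *with one agent, depth at most $2h$ and length $O(n)$;*
2. *with one agent, at most $h$ variables and length $O(n^3)$;*
3. *if $|N|\ge2$, with depth at most $2h$ and length $O(n)$, where semantics and equivalence refer to a given epistemic class.*

PROOF. Let $\Phi=\mathrm{Num}_{h+1}(\bot)$. It is in $\Pi_h$, has length $O(n)$, and expresses $(h+1)$-regularity. We take $\Phi^*$ in settings (I), (II) and (III), respectively.

For $U,U'\subseteq\{0,\dots,n_h-1\}$, define a ranked tree $T(U,U')$. Its root has a *left child* with address $u$ satisfying $b$ for each $u\in U$, and a *right child* with address $u$ satisfying $\neg b$ for each $u\notin U'$. Below these, each node of rank $j+1$ has exactly one child with each address below $n_j$, and $b$ is set to give the required addresses. By Proposition 22,
$$T(U,U')^*\models\Phi^*\quad\text{iff}\quad U=U'.$$
The *left part* of $T(U,U')^*$ consists of the left children and everything below them. It depends only on $U$. The *right part* is defined likewise and depends only on $U'$. The remaining states form the *middle part*.

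Let $\chi$ be an equivalent of $\Phi^*$ without $K^S$, with $m$ distinct subformulas. The *signature* of $U$ records two bits for each subformula $\xi$: whether, in $T(U,U)^*$, it holds at all left children, and whether it holds at all right children.

Suppose that $U$ and $U'$ have the same signature. We claim that each $\xi$ has, in $T(U,U')^*$,

- on the left part, the same values as in $T(U,U)^*$;
- on the right part, the same values as in $T(U',U')^*$;
- on the middle part, the same values as in both.

We use induction on $\xi$. Awareness is constant, so only the box condition of $\Box_i$ and $K_i^E$ needs attention. A set $R_i(t)$ either lies within the part of $t$, or consists of all children of the root, possibly with the root. In the first case the induction hypothesis applies directly. In the second case, the value is determined by the two bits of the argument and its value at the root. By the induction hypothesis and the equality of signatures, these are the same in all three models.

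It follows that $T(U,U')^*\models\chi$, so $U=U'$. Distinct sets thus have distinct signatures, and $4^m\ge2^{n_h}$. ∎

In forms and in types, replacing $K_i^E$ by $\Box_i$ preserves meaning. So the upper bounds of Section 3 also hold with target $\mathcal L^\Box$. Propositions 13, 15 and 23 now give the main result.

**Theorem 24 (Cost of equal expressivity)** *Fix $h\ge1$. On the class of all models, the worst-case length of a shortest $\mathcal L^E$ equivalent of an $\mathcal L^S$ formula of length at most $n$ is*

- *$\exp_h(\Theta(n))$ for formulas of depth at most $2h$;*
- *$\exp_h(n^{\Theta(1)})$ for formulas with at most $h$ variables.*

*The same holds for equivalents in $\mathcal L^\Box$. For the whole of $\mathcal L^S$ there is no translation of elementary length into either language, on all models or, if $|N|\ge2$, on any epistemic class.*

## 6. COMPLEXITY

A language is in $h$-NEXPTIME if it is accepted in nondeterministic time $\exp_h(q(n))$ for a polynomial $q$. The class $h$-NEXPTIME$^{\rm NP}$ additionally allows an NP oracle, with no further limit on the length of queries. Equivalently, it allows an existential phase followed by a universal phase. Hardness for these classes refers to polynomial-time reductions. TOWER consists of the problems decidable in time $\exp_{f(n)}(1)$ for an elementary $f$, and hardness for it refers to elementary reductions [17].

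If we treat each $A_ip$ as a new variable, $\mathcal L^E$ translates in polynomial time into multi-agent $K$, with no increase in depth. So its satisfiability problem is in PSPACE [13], and in NP at bounded depth [11]. Its model checking problem is in P.

**Lemma 25** *Fix $e$. The following problem is in NP: given a finite $(M,s)$, finite sets $B\subseteq Q$, and $\chi\in\mathcal L^E|Q$ of depth at most $e$, does some $(M',s')\,\underline{\leftrightarrow}_B\,(M,s)$ satisfy $\chi$?*

PROOF. Given a $Q$-description $\alpha$, the formula $\chi$ reduces to a Boolean combination $F_\alpha$ of those outermost subformulas $K_i^E\xi$ that have $\mathrm{var}(\xi)\subseteq Q_i^\alpha$. Applied recursively, this presents $\chi$ as a $Q$-form without writing the form out.

Following Lemma 8, guess an $\alpha$ that agrees with $s$ on $B$ and an assignment $\sigma$ that satisfies $F_\alpha$. Recursively verify $\beta_i^{B_i}$ at every $i$-successor, and each $\gamma^{B_i}$ at a guessed $i$-successor. The recursion has depth at most $e$ and polynomial branching, and its formulas have length $O(|\chi|)$. ∎

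**Proposition 26 (Membership)** *Fix $h\ge1$. Satisfiability for $\mathcal L^S$ is in $h$-NEXPTIME at depth at most $2h$, in $h$-NEXPTIME$^{\rm NP}$ at depth at most $2h+1$, and in $h$-EXPSPACE with at most $h$ variables. Unrestricted satisfiability and model checking on finite models are in TOWER.*

PROOF. The first and third claims follow from Propositions 15 and 13 and the bounds for $\mathcal L^E$.

Let $\varphi$ be satisfiable and have depth at most $2h+1$. Unravel a model of $\varphi^\circ$. A state $t$ at distance $\ell\le h$ from the root determines a $W$-path $\pi$ of length $\ell$. The entries to be evaluated at $t$ are those counted by $\mathrm{wt}(\varphi^\circ,\pi)\le g_h$. Working down from the root, keep one refuting successor for each false entry and discard the other successors. Then replace each subtree at distance $h+1$ by the tree of its $W$-type of depth $h$. The forms at level $h+1$ have depth at most $h$, so they keep their values. By induction upwards, so do all the relevant entries. Hence $\varphi$ has a model of size at most $\exp_h(O(n))$, and we may restrict its valuation and awareness to $W$.

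Guess such a model. For each outermost subformula $K_i^S\psi$, compute an explicit equivalent of $\neg\psi$ by Proposition 15. Then evaluate $K_i^S\psi$ at the root with one oracle call per successor, using Lemma 25. This proves the second claim.

For the last claim, represent all translated subformulas by sets of types of depth $\mathrm{md}(\varphi)$, as in Proposition 15. By the recurrence in Lemma 14, the time is bounded by a tower of height $O(n)$. It remains to test whether the set for $\varphi$ is non-empty, or whether it contains the type of the given state. ∎

**Proposition 27 (Hardness)** *Fix $h\ge1$. On all models with one agent, and on each epistemic class with two agents, satisfiability for $\mathcal L^S$ is $h$-NEXPTIME-hard at depth at most $2h$ and $h$-NEXPTIME$^{\rm NP}$-hard at depth at most $2h+1$. In the same cases, unrestricted satisfiability and model checking are TOWER-hard, the latter on a fixed one-state model. On all models, satisfiability with at most $h$ variables is $h$-NEXPTIME-hard.*

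PROOF. **Arithmetic.** For terms of order $j\le h$ we define $\mathrm{Add}_j(u,w,u')$. On $(h+1)$-regular states where the terms code numbers, it will say that $u+w+1=u'$. We use a term $c$ for the carries. Let $\mathrm{maj}(v)$ be the majority of $u(v)$, $w(v)$ and $c(v)$, and let $\mathrm{sum}(v)$ say that $u'(v)$ is their sum modulo 2. Put

$$\mathrm{Add}_1(u,w,u')=\exists^1c\Big(c(0)\wedge\neg\mathrm{maj}(n-1)\wedge\bigwedge_{m<n}\mathrm{sum}(m)\wedge\bigwedge_{m<n-1}\big(c(m+1)\leftrightarrow\mathrm{maj}(m)\big)\Big),$$

$$\begin{aligned}\mathrm{Add}_{j+1}(u,w,u')=\exists^{j+1}c\Big(&c(\bot)\wedge\neg\mathrm{maj}(\top)\\&\wedge\forall^jv\,\forall^jv'\big(\mathrm{sum}(v)\wedge(\mathrm{Add}_j(v,\bot,v')\to(c(v')\leftrightarrow\mathrm{maj}(v)))\big)\Big).\end{aligned}$$

These describe binary addition with initial carry 1 and no overflow, so they are correct by induction. By Lemma 19, $\mathrm{Add}_j\in\Sigma_j$.

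For terms of order $h$, we obtain $\Sigma_h$ formulas for $u+1=u'$, for $u<u'$ (namely $\exists^hz\,\mathrm{Add}_h(u,z,u')$), and for $u=m$ with $m$ a positive integer (by a chain of $m$ successor steps from $\bot$).

**Computations.** Consider a deterministic one-tape machine with an input $\omega$ and two further tracks holding bit strings $f_1$ and $f_2$. Its head starts on square 1 and never moves left of it. It halts within $K\ge|\omega|$ steps, whatever $f_1$ and $f_2$ are.

A language in $h$-NEXPTIME has such a machine, with $K=\exp_h(q(|\omega|))$ for a polynomial $q$, where membership means that it accepts for some $f_1$ and $f_2$. A language in $h$-NEXPTIME$^{\rm NP}$ has one where membership means that, for some $f_1$, it accepts for no $f_2$. Choose $n$ polynomial in $|\omega|$ with $n_h\ge(K+2)^2$.

We write successive configurations in rows of width $w$, each beginning with a separator $\#$. The content of a cell is a fixed function $\mathrm{next}$ of the three cells above it. Separators are preserved, and a head that moves onto a separator disappears.

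Take a term $w$ of order $h$. Take terms $f_1$, $f_2$ and $J_\zeta$ of order $h+1$, with one $J_\zeta$ for each possible cell content $\zeta$. Let $\mathrm{Acc}$ say the following.

1. For each $u<n_h$, exactly one $J_\zeta(u)$ holds. Call this content $\mathrm{cell}(u)$.
2. We have $|\omega|<w$ and $\mathrm{cell}(0)=\mathrm{cell}(w)=\#$. For $0<u<w$, $\mathrm{cell}(u)$ is the initial content of square $u$, with the bits $f_1(u)$ and $f_2(u)$.
3. Whenever $u+w+1<n_h$, we have $\mathrm{cell}(u+w+1)=\mathrm{next}(\mathrm{cell}(u),\mathrm{cell}(u+1),\mathrm{cell}(u+2))$.
4. Some cell contains the accepting state.

Condition 4 is the basic formula $\langle h\rangle\bigvee_\zeta J_\zeta$, with $\zeta$ ranging over the accepting contents. Conditions 1–3 are conjunctions of polynomially many formulas $\forall^h\bar u\,(\eta\to\eta')$ with $\eta\in\Sigma_h$ and $\eta'$ basic. For example, $|\omega|<w$ is $\forall^hu\,((u=|\omega|+1\wedge w<u)\to\bot)$. Hence $\mathrm{Acc}\in\Pi_h$.

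Given $w$, $f_1$ and $f_2$, conditions 1–3 determine all cells. The cells follow the computation until the head disappears, if it does, and no machine state occurs afterwards. So $\mathrm{Acc}$ implies acceptance. Conversely, an accepting computation fits when $w=K+2$.

**The reductions.** For $h$-NEXPTIME, take
$$\Phi=\mathrm{Num}_{h+1}(f_1)\wedge\mathrm{Num}_{h+1}(f_2)\wedge\bigwedge_\zeta\mathrm{Num}_{h+1}(J_\zeta)\wedge\mathrm{Num}_h(w)\wedge\mathrm{Acc}\ \in\ \Pi_h .$$
For $h$-NEXPTIME$^{\rm NP}$, take
$$\Phi=\mathrm{Num}_{h+1}(f_1)\wedge\neg\,\exists^{h+1}f_2\,\exists^{h+1}\bar J\,\exists^hw\ \mathrm{Acc}\ \in\ \Pi_{h+1}.$$

In both cases, if $\Phi$ is satisfiable then $\omega$ is in the language, by Lemma 17. If $\omega$ is in the language, then $\Phi$ holds in the ranked tree $T=T(\emptyset,\emptyset)$ with suitable values for the free terms. By Proposition 22, $\omega\mapsto\Phi^*$ is a reduction, and it takes polynomial time. In (I) and (III), the depth of $\Phi^*$ is at most $2h$ and $2h+1$, respectively. In (II), the first reduction uses $h$ variables.

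For a language in TOWER, use the first reduction with $n=1$ and with $h$ an elementary function of $|\omega|$ such that $n_h\ge(K+2)^2$. This takes time $2^{O(h)}|\omega|^{O(1)}$, which is elementary.

Finally, let $M_0$ have one state, reflexive for all agents, with empty awareness. It belongs to every epistemic class. It is related by $\underline{\leftrightarrow}_\emptyset$ to every state of a model whose relations are all serial, and $T^*$ is such a state in (I) and (III). So $M_0\models L_a^S\Phi^*$ iff $\omega$ is in the language. ∎

**Theorem 28 (Complexity of speculative knowledge)** *On the class of all models, and for each $h\ge1$, satisfiability for $\mathcal L^S$ is $h$-NEXPTIME-complete at depth at most $2h$, and $h$-NEXPTIME$^{\rm NP}$-complete at depth at most $2h+1$. At unbounded depth, satisfiability and model checking on finite models are TOWER-complete.*

The NP oracle also explains why Theorem 24 is stated for even depth.

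**Proposition 29** *Fix $h\ge1$. If every problem in NP has Boolean formulas of polynomial size, then every $\varphi\in\mathcal L^S$ of length $n$ and depth at most $2h+1$ has an $\mathcal L^E$ equivalent of length at most $\exp_h(O(n))$.*

PROOF. By (1), it suffices to shorten each form at level $h+1$ of $\varphi^\circ$ to this length. Up to negation, such a form is $\chi^B$, where $\chi$ is a conjunction of at most $g_{h-1}$ possibly negated forms at level $h$ of some $\psi^\circ$ with $\mathrm{md}(\psi)\le2h$. By the proof of Proposition 15, $\chi$ has an equivalent $\chi'$ over the same vocabulary, of depth at most $h$ and length at most $\exp_h(O(n))$.

The value of $\chi^B$ at a state is decided by its $B$-type of depth $h$. For a fixed description, this type is given by the values of at most $\exp_h(O(n))$ formulas $K_i^E\neg\tau$. By Lemma 25, applied to the tree of the type, the value of $\chi^B$ is an NP predicate of these bits, the description, the list of types $\tau$, and $\chi'$. Take a polynomial-size Boolean formula for the predicate, fix all inputs except the bits, and substitute the formulas $K_i^E\neg\tau$ for them. Conjoin the description and take the disjunction over all descriptions. ∎

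## 7. RELATED WORKS

The closest works are [6] and its journal version [7]. They establish the expressivity hierarchy and give axiomatizations, and [7] also treats $S5$ models with awareness introspection. The existence of a translation from $\mathcal L^S$ to $\mathcal L^E$ is their result, and decidability follows from any effective version of it. We know of no earlier non-elementary lower bound for speculative knowledge, nor of matching bounds in terms of depth or variables.

Definition 7 adapts to awareness the usual way of computing uniform interpolants from disjunctive normal forms [2, 4]. The types of Lemma 14 adapt Fine's normal forms [9]. For $h=1$, our lower bounds are close to known facts about a single block of forgotten variables: uniform interpolants in $K$ can require exponential size [3], and deciding conservative extensions in $K$ is co-NEXPTIME-complete [10]. The analysis of repeated forgetting in Lemmas 11 and 12 is what gives the heights of the towers. A link between the size of modal interpolants and open problems in circuit complexity, in the spirit of Proposition 29, is developed in [3].

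Representing a large number by digits whose positions are smaller numbers is a classical technique, used by Stockmeyer [19] and, in type theory, by Statman [18]. Related constructions give TOWER-hardness for modal team logic [16] and for modal logic with propositional quantifiers on trees [1]. In those logics, quantification does not consume modal depth and does not depend on awareness. On trees, moreover, quantifiers can single out a state. Tameness and Lemma 21 deal with these differences.

Hella and Vilander [14] proved non-elementary succinctness gaps over modal logic for first-order logic and two-dimensional modal logic, using formula size games. Proposition 23 instead uses the fooling set method of communication complexity [15].

## 8. CONCLUSIONS AND FURTHER WORK

On the class of all models, making speculative knowledge explicit costs a tower of exponentials. Its height is $h$ both for depth $2h$ and for $h$ variables. Satisfiability has an exact classification at every depth from 2 on, and is TOWER-complete in general.

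Three gaps remain. At odd depth, the bounds on length differ by one exponential. With $h$ variables, satisfiability lies between $h$-NEXPTIME and $h$-EXPSPACE. On epistemic classes we have proved only lower bounds, since the model built in Lemma 8 need not stay in the class.

It would also be useful to measure the translations between the dynamic logics of [6]. Actions can restore awareness of a variable, whereas Lemma 12 relies on vocabularies only shrinking along a path.
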